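# Limit Laws of Q-learning for Critical Branching Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With suitably decreasing learning rates, Q-learning on a Branching Markov Decision Process (BMDP) converges when the optimal cost is finite and diverges when it is infinite. We determine what happens at the boundary between these cases. For a constant learning rate $\lambda$, the Q-values have a limit law, which is finite above a threshold $\lambda_c$ and not below it. For irreducible BMDPs, we find the scaling limit of this law as $\lambda\to0$ throughout the critical window. With a single critical strategy, the Q-values have order $1/\lambda$ and an inverse gamma limit. When critical actions with random offspring are tied, they have order $1/\sqrt\lambda$ and a deterministic limit. At distance $\varepsilon$ beyond criticality, $\lambda_c$ is asymptotic to a multiple of $\varepsilon$ in the first case and of $\varepsilon^2$ in the second. We also obtain the exact almost sure rate of divergence for polynomially decreasing learning rates.

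## 1 Introduction

A Branching Markov Decision Process (BMDP) describes a population of entities of finitely many types. A controller chooses an action for an entity and pays a positive cost, after which the entity is replaced by a random list of children. The optimal expected total cost is finite exactly when the controller can make the expected population shrink geometrically. We call a BMDP *critical* if the smallest achievable growth factor is $1$.

Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak [6] adapted Q-learning to BMDPs. For learning rates with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$, they showed that the Q-values converge to the optimal values when these are finite, and diverge otherwise. Their divergence argument passes through critical BMDPs but gives no rate. Their experiments use the constant learning rate $0.1$, which these theorems do not cover.

As a motivating example, consider a variant of the interruptible task of [6]. A task $H$ costs $c$. It is replaced by two copies of itself with probability $(1+\varepsilon)/2$, and finishes otherwise. Its expected total cost is infinite for every $\varepsilon\ge0$. An update multiplies the Q-value by $1+\lambda$ or $1-\lambda$ and adds $\lambda c$, so the Q-value has a finite limit law whenever
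$$(1+\varepsilon)\log(1+\lambda)+(1-\varepsilon)\log(1-\lambda)<0 .$$
For $\lambda=0.1$, this holds up to $\varepsilon\approx0.05$. The learner then reports finite values for a task of infinite expected cost.

Now offer two identical servers for $H$, that is, two identical actions. The control problem is unchanged, but the learner behaves very differently. For $\varepsilon=0$ and small $\lambda$, our results show that it reports approximately
$$\frac{2c}{\lambda E}\quad\text{with one server},\qquad c\sqrt{\frac{2\pi}{\lambda}}\quad\text{with two servers},$$
where $E$ is a standard exponential random variable. We prove this dichotomy for any number of types and actions.

### 1.1 Related work

Optimal growth rates of BMDPs are a classical topic; see Rothblum and Whittle [15]. Convergence of Q-learning [17] was studied for BMDPs in [6] and for recursive MDPs in [7].

Limit laws for constant learning rates have been studied for discounted MDPs [18–20]. The closest work is by Zhang, Huo, Chen and Xie [18], who show that tied optimal actions cause a bias of order $\sqrt\lambda$. This quantifies the maximisation bias of [16, 8], which also drives the lower bound of [12]. These results describe fluctuations around a finite fixed point. A critical BMDP has no such point, and the noise determines the leading order of the Q-values. For nonexpansive maps with a fixed point, Bravo and Cominetti [1] prove convergence under bounded noise variance for rates $n^{-\omega}$ with $2/3<\omega\le1$. The same exponent occurs in Theorem 12.

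With one action per type, Q-learning is a random affine recursion of the kind studied by Kesten [10]. For a table with a single entry, our inverse gamma limit is essentially Dufresne's limit for perpetuities [3]. Affine recursions also model stochastic gradient descent [5, 2], where large steps destroy stability. Here they create it.

We borrow several ideas. Monotone backward iteration is due to Loynes [14]. Reading a learning rate as the bias of a coin goes back to the action-replay process of [17]. Diffusion along a set of equilibria on the time scale $\lambda^{-2}$ is familiar from [9, 13].

### 1.2 Summary of the results

For every BMDP, we show that the limit law exists and that raising the learning rate preserves its finiteness (Theorems 2 and 4). This gives a sharp threshold $\lambda_c$. For irreducible critical BMDPs we prove the following, identifying all leading constants (Theorems 8, 10 and 12, and Corollary 11). The two cases are defined in Section 4.

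| | one critical strategy | noisy tie |
|---|---|---|
| Q-values as $\lambda\to0$ | order $\lambda^{-1}$, inverse gamma limit | order $\lambda^{-1/2}$, deterministic limit |
| width of the critical window | $\lambda$ | $\sqrt\lambda$ |
| $\lambda_c$ at distance $\varepsilon$ | $\sim C\varepsilon$ | $\sim C\varepsilon^2$ |
| growth for $\lambda_n\propto n^{-\omega}$, $\frac12<\omega<1$ | $n^{1-\omega}$ | $n^{\min\{1-\omega,\ \omega/2\}}$ |

## 2 Problem Definitions

### 2.1 Preliminaries

Vectors are compared entrywise. Given a reference vector $u$ with positive entries, we write
$$\operatorname{hi}Y=\max_x\frac{Y(x)}{u(x)},\quad \operatorname{lo}Y=\min_x\frac{Y(x)}{u(x)},\quad \operatorname{sp}Y=\operatorname{hi}Y-\operatorname{lo}Y,\quad \|Y\|=\max_x\frac{|Y(x)|}{u(x)} .$$
Convergence in law is denoted by $\Rightarrow$. The constant $C$ may change from line to line. Besides the inequalities of Azuma, Doob and Gronwall, we use three classical results.

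* **Kingman's bound** [11]. A random walk $S_j$ with $S_0=0$ and i.i.d. increments of mean $-\mu<0$ and variance $v$ satisfies $\mathbb E\sup_jS_j\le v/(2\mu)$.
* **The martingale functional central limit theorem** [4, Theorem 7.1.4]. Consider martingales started at $0$ whose jumps are bounded by constants tending to $0$. If their predictable covariations at each time $t$ tend in probability to $t\Sigma$, then they converge in law to a Brownian motion with covariance $\Sigma$.
* **Dufresne's identity** [3]. For a standard Brownian motion $W$ and $s,\mu>0$, the integral $\int_0^\infty e^{sW_t-\mu t}dt$ has the law of $2/(s^2\Gamma_{2\mu/s^2})$. Here $\Gamma_k$ is gamma distributed with shape $k$ and scale $1$.

### 2.2 Branching Markov Decision Processes

A BMDP $\mathcal B=(P,A,p,c)$ has finite sets $P$ of types and $A$ of actions. Let $X$ be the set of pairs $(q,a)$ for which $a$ is available at $q$. Each $x\in X$ has a cost $c(x)>0$ and a finitely supported distribution $p(x)$ on lists of types. A BMDP with one action per type is a *Branching Markov Chain* (BMC).

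A *table* is a vector $Q\in\mathbb R^X$. We put $V(Q)(q)=\min_aQ(q,a)$. For a list $\beta$ and $y\in\mathbb R^P$, we put $\langle\beta,y\rangle=\sum_iy(\beta_i)$.

Let $B(x,q)$ be the expected number of children of type $q$ under $p(x)$. A *strategy* $\sigma$ picks one action for each type. A subscript $\sigma$ restricts a table or matrix to the rows $(q,\sigma(q))$. Let $\rho^*$ be the least spectral radius among the matrices $B_\sigma$.

By [6, Section 3], the vector $c^*$ of optimal costs is the least solution of $c^*=V(c+Bc^*)$ in $[0,\infty]^P$, and some such strategy attains it. Hence $c^*$ is finite if and only if $\rho^*<1$. We also need the following standard fact (cf. [15]).

**Lemma 1.** *There is a non-zero $y\ge0$ with $V(By)=\rho^*y$.*

*Proof.* For $\delta>0$, Brouwer's theorem gives a positive probability vector $y_\delta$ with $V(By_\delta)+\delta\mathbf 1=\rho_\delta y_\delta$. A strategy attaining the minima satisfies $B_\sigma y_\delta\le\rho_\delta y_\delta$, so $\rho_\delta\ge\rho^*$. A limit point as $\delta\to0$ satisfies $V(By)=\rho y$ with $\rho\ge\rho^*$. Since $B_\sigma y\ge\rho y$ for every $\sigma$, we also have $\rho\le\rho^*$. ∎

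### 2.3 Q-learning

As in the convergence proofs of [6], the entry to update is selected independently at each step. We fix selection probabilities $\nu_x>0$ and write $D=\operatorname{diag}(\nu)$. A *sample* $g=(x,\beta)$ consists of $x\sim\nu$ and $\beta\sim p(x)$. With learning rate $\lambda\in(0,1)$, it acts by
$$\Psi_g(Q)=Q+\lambda\bigl(c(x)+\langle\beta,V(Q)\rangle-Q(x)\bigr)e_x ,$$
where $e_x$ is the unit vector at $x$. Q-learning is the sequence $Q_n=\Psi_{g_n}(Q_{n-1})$ for independent samples $g_n$ and a table $Q_0\ge0$.

A *block* $F$ is a composition of updates, and $F^0$ is the same block with all costs set to zero. On non-negative tables, blocks are continuous, monotone, concave and non-negative. Moreover, $F^0\le F$, and $F^0$ is positively homogeneous.

Concavity gives $F(\theta Q)\le\theta F(Q)$ for $\theta\ge1$, and the reverse inequality for $\theta\le1$. Hence, for positive $Q$ and all $R,R'>0$,
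$$
\begin{aligned}
\log\frac{\operatorname{hi}F(Q)}{R'}&\le\max\Bigl\{0,\log\frac{\operatorname{hi}Q}{R}\Bigr\}+\log\frac{\operatorname{hi}F(Ru)}{R'},\\
\log\frac{\operatorname{lo}F(Q)}{R'}&\ge\min\Bigl\{0,\log\frac{\operatorname{lo}Q}{R}\Bigr\}+\log\frac{\operatorname{lo}F(Ru)}{R'} .
\end{aligned}\tag{1}
$$
These inequalities will reduce the long-run behaviour to that of one block started on the ray through $u$.

## 3 Stability of Q-learning for BMDPs

In this section the BMDP is arbitrary and the learning rate is constant. Put $Z_n=\Psi_{g_1}\circ\dots\circ\Psi_{g_n}$, so that $Z_n(Q_0)$ has the law of $Q_n$.

**Theorem 2.** *The following hold.*

*(a) There is a random $Z^\lambda\in(0,\infty]^X$ such that, almost surely, $Z_n(Q_0)\to Z^\lambda$ for every $Q_0\ge0$. In particular, $Q_n\Rightarrow Z^\lambda$.*

*(b) For $\lambda'<\lambda$, there is a coupling with $\mathbb E[Z^\lambda\mid Z^{\lambda'}]\le Z^{\lambda'}$. Equality holds for BMCs.*

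*Proof.* (a) The sequence $Z_n(0)$ increases to a limit $Z$. Let $m=(\min_xc(x))\mathbf 1$. An entry that has been updated $k$ times is at least $(1-(1-\lambda)^k)\min_xc(x)$, and every pair is sampled infinitely often. Letting $j\to\infty$ in $Z_{n+j}(0)$ therefore gives $Z\ge Z_n(m)\ge m$.

Choose $\theta\ge1$ with $Q_0\le\theta m$. By monotonicity and concavity,
$$Z_n(0)\le Z_n(Q_0)\le Z_n(0)+\theta\bigl(Z_n(m)-Z_n(0)\bigr)\le Z_n(0)+\theta\bigl(Z-Z_n(0)\bigr).$$
This gives convergence in the finite entries of $Z$. The first inequality gives it in the others.

(b) Independently of everything else, let $\tilde\Psi_i$ be the $\lambda$-update for $g_i$ with probability $\lambda'/\lambda$, and the identity otherwise. The retained samples are i.i.d., so $\tilde\Psi_1\circ\dots\circ\tilde\Psi_n(0)$ increases to a copy of $Z^\lambda$.

Given the samples, the mean of $\tilde\Psi_i(Q)$ is the $\lambda'$-update of $Q$. Induction, monotonicity and Jensen's inequality yield
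$$\mathbb E\bigl[\tilde\Psi_1\circ\dots\circ\tilde\Psi_n(0)\mid g_1,g_2,\dots\bigr]\le Z_n^{\lambda'}(0),$$
with equality when the updates are affine. Now apply monotone convergence. ∎

We call $\lambda$ *stable* if all entries of $Z^\lambda$ are almost surely finite. Dropping finitely many samples does not affect this finiteness. For an unstable $\lambda$, some entry is therefore infinite almost surely.

**Lemma 3.** *Let $F$ be a block of $n$ independent samples, let $R>0$, and put*
$$\xi^+=\log\frac{\operatorname{hi}F(Ru)}R,\qquad\xi^-=\log\frac{\operatorname{lo}F(Ru)}R .$$

*(a) If $\mathbb E\xi^+<0$, then $\lambda$ is stable and $\mathbb E\log^+(\operatorname{hi}Z^\lambda/R)\le\operatorname{Var}\xi^+/(2|\mathbb E\xi^+|)$.*

*(b) If $\mathbb E\xi^->0$, then $\mathbb E\log^+(R/\operatorname{lo}Z^\lambda)\le\operatorname{Var}\xi^-/(2\mathbb E\xi^-)$.*

*(c) If $\mathbb E\log\operatorname{lo}F^0(u)>0$, then $\lambda$ is unstable. Here $u\neq0$ may have zero entries, which $\operatorname{lo}$ then ignores.*

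*Proof.* By Theorem 2, $Z^\lambda=\lim_jF_1\circ\dots\circ F_j(Ru)$ for independent copies $F_j$ of $F$. Iterating (1) with $R'=R$ gives
$$\inf_{j\ge1}\sum_{i\le j}\xi_i^-\le\log\frac{\operatorname{lo}Z^\lambda}R\le\log\frac{\operatorname{hi}Z^\lambda}R\le\sup_{j\ge1}\sum_{i\le j}\xi_i^+ .$$
Kingman's bound proves (a) and (b). For (c), use $F_1\circ\dots\circ F_j(u)\ge u\prod_{i\le j}\operatorname{lo}F_i^0(u)$ and the law of large numbers. ∎

Call a type *mortal* if one of its actions can produce a list, possibly empty, consisting only of mortal types. This is an inductive definition.

**Theorem 4.** *There is a $\lambda_c\in[0,1]$ such that all rates above $\lambda_c$ are stable and all rates below it are unstable. Moreover:*

*(a) if $\rho^*<1$, then $\lambda_c=0$;*

*(b) if $\rho^*>1$, then $\lambda_c>0$;*

*(c) $\lambda_c<1$ if and only if every type is mortal.*

*Proof.* The threshold exists by Theorem 2(b).

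(a) The mean update is monotone and concave, and it fixes the finite table $c+Bc^*$. Starting from $0$, Jensen's inequality gives $\mathbb EQ_n\le c+Bc^*$ for all $n$.

(b) Take $y$ from Lemma 1 and put $u(q,a)=y(q)$. Choose $T>0$ with $e^{-T}\rho^*>1$, and let $n=\lfloor T/\lambda\rfloor$. The first $n$ cost-free iterates from $u$ are at least $(1-\lambda)^nu$. So entry $x$ dominates the scalar recursion whose targets are $(1-\lambda)^n\langle\beta,y\rangle$.

After $n$ steps this recursion has variance $O(\lambda)$. As $\lambda\to0$, its mean tends to a limit of at least
$$u(x)\bigl(e^{-\nu_xT}+(1-e^{-\nu_xT})e^{-T}\rho^*\bigr).$$
The bracket exceeds $1$, and $\operatorname{lo}F^0(u)\ge(1-\lambda)^n\to e^{-T}$ always holds. Hence Lemma 3(c) applies for small $\lambda$.

(c) Suppose all types are mortal, and take $u=\mathbf 1$. Apply the samples witnessing mortality in their inductive order, and then update each remaining pair. At $\lambda=1$, this cost-free block maps $u$ to $0$. For random blocks of that length, we thus have $\mathbb E\log\operatorname{hi}F^0(u)\to-\infty$ as $\lambda\to1$. Since $F(Ru)/R\to F^0(u)$ as $R\to\infty$, Lemma 3(a) applies for $\lambda$ near $1$.

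Conversely, every sample at an immortal type contains an immortal child. The least entry belonging to an immortal type therefore never decreases. It gains at least $\lambda\min_xc(x)$ in any period in which all pairs are updated, so it diverges for every $\lambda$. ∎

## 4 Critical BMDPs

From now on $\mathcal B$ is *critical*, meaning $\rho^*=1$, and *irreducible*, meaning that every $B_\sigma$ is irreducible. The vector $y$ of Lemma 1 is then a Perron vector of some $B_\sigma$, so it is positive. We fix the reference vector
$$u=By,\qquad\text{so that }V(u)=y .$$

A pair $(q,a)$ is *critical* if $u(q,a)=y(q)$. A strategy is *critical* if it uses only critical pairs. By the Perron–Frobenius theorem, these are exactly the strategies with spectral radius $1$.

Let $s_x^2$ be the variance of $\langle\beta,y\rangle$ under $p(x)$. A *noisy tie* consists of two critical pairs $x\ne x'$ of the same type with $s_x>0$. If $s_x>0$ for all critical pairs, then there is either a unique critical strategy or a noisy tie. This holds, for instance, when each critical pair can produce the empty list.

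Let $V_*$ be defined like $V$, but with the minimum restricted to critical pairs. There is a $\delta>0$ such that
$$V(Ru+Y)=Ry+V_*(Y)=V_*(Ru+Y)\qquad\text{whenever }\|Y\|\le\delta R. \tag{2}$$
Near the ray through $u$, the mean cost-free dynamics are thus given by the vector field
$$G(Y)=D\bigl(BV_*(Y)-Y\bigr).$$
It satisfies $G(Y+\theta u)=G(Y)$, and hence $\|G(Y)\|\le C\operatorname{sp}Y$.

For $0<h\le1$, the Euler map $Y\mapsto Y+hG(Y)$ is monotone, concave and positively homogeneous, and it commutes with adding multiples of $u$. The flow $\Phi_t$ of $G$ inherits these properties.

For a critical strategy $\sigma$, let $l_\sigma$ be a left Perron vector of $B_\sigma$, and put
$$\ell_\sigma(Y)=\sum_q\frac{l_\sigma(q)}{\nu_{q,\sigma(q)}}\,Y_\sigma(q).$$
We normalise $l_\sigma$ by $\ell_\sigma(u)=1$. Then $\operatorname{lo}\le\ell_\sigma\le\operatorname{hi}$, and
$$\ell_\sigma(G(Y))=-\sum_ql_\sigma(q)\bigl(Y_\sigma(q)-V_*(Y)(q)\bigr). \tag{3}$$

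**Lemma 5.** *The flow $\Phi_t$ does not increase $\operatorname{hi}$ or decrease $\operatorname{lo}$. There is a $\gamma<1$ with $\operatorname{sp}\Phi_1(Y)\le\gamma\operatorname{sp}Y$ for all $Y$.*

*Proof.* The first claim holds because $\Phi_t$ is monotone and fixes the multiples of $u$. For the second, by compactness it suffices to show $\operatorname{sp}\Phi_1(Y)<1$ when $\operatorname{lo}Y=0$ and $\operatorname{hi}Y=1$. Write $Y_t=\Phi_t(Y)$, so that $0\le Y_t\le u$ and
$$Y_t(x)=e^{-\nu_xt}Y(x)+\nu_x\int_0^te^{-\nu_x(t-s)}\bigl(BV_*(Y_s)\bigr)(x)\,ds .$$
If $V_*(Y)=0$, then $Y_t=e^{-Dt}Y$, and $\operatorname{hi}Y_1<1$.

Otherwise, the set $P'$ of types $q$ with $V_*(Y_t)(q)>0$ for all $t>0$ is non-empty. Suppose $P'\ne P$. Then some type outside $P'$ can produce a child in $P'$ under each of its actions, since otherwise some $B_\sigma$ would be reducible. The formula puts that type in $P'$, a contradiction. So $P'=P$. As no row of $B$ vanishes, $\operatorname{lo}Y_1>0$. ∎

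We now add costs and noise. Let $N_t(x)=\sqrt{\nu_x}\,s_xW_t(x)$, where the $W(x)$ are independent standard Brownian motions. For $f\in\mathbb R^X$ and $r\ge0$, let $Y^{f,r}$ be the solution of
$$Y_t=\int_0^t\bigl(Df+G(Y_s)\bigr)ds+rN_t . \tag{4}$$
It exists and is unique for each noise path, because $G$ is Lipschitz.

**Lemma 6.** *As $t\to\infty$, both $t^{-1}\mathbb E\operatorname{hi}Y_t^{f,r}$ and $t^{-1}\mathbb E\operatorname{lo}Y_t^{f,r}$ converge to the same real number $\Lambda(f,r)$. Moreover:*

*(a) $\Lambda$ is concave and positively homogeneous;*

*(b) if $f$ is positive on critical pairs, then $\theta\mapsto\Lambda(\theta f+f',r)$ is continuous and increases strictly to $\infty$, for all $f'$ and $r$;*

*(c) if $\sigma$ is the only critical strategy, then $\Lambda(f,r)=l_\sigma\cdot f_\sigma$;*

*(d) if there is a noisy tie, then $\Lambda(0,1)<0$.*

*Proof.* For $h\le1$, Gronwall's inequality gives
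$$\|Y_{t+h}-\Phi_h(Y_t)\|\le C\Bigl(\|f\|+r\sup_{s\le1}\|N_{t+s}-N_t\|\Bigr).$$
With Lemma 5, this yields
$$\sup_t\mathbb E\operatorname{sp}Y_t<\infty. \tag{5}$$
Restarting at time $t$ from $(\operatorname{hi}Y_t)u$ shows that $\mathbb E\operatorname{hi}Y_t$ is subadditive in $t$. Likewise, $\mathbb E\operatorname{lo}Y_t$ is superadditive. Both limits therefore exist, and (5) makes them equal and finite.

(a) For each noise path, the Euler approximations of (4) are concave and positively homogeneous in $(f,r)$. These properties pass to the limit.

(b) The critical entries in (4) form a closed system. If $Df\ge\delta'u$ on these entries, with $\delta'>0$, then $Y_t^{f,0}\ge\delta'tu$ on them. So $\Lambda(f,0)>0$. By (a), increasing $\theta$ by $h$ adds at least $h\Lambda(f,0)$. Continuity follows from concavity.

(c) The right-hand side of (3) vanishes, so $\mathbb E\ell_\sigma(Y_t)=t\,l_\sigma\cdot f_\sigma$.

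(d) Let $x,x'$ be the tie, and choose critical strategies $\sigma,\sigma'$ using $x,x'$ respectively. Put $Y=Y^{0,1}$ and $\Xi_t=Y_t(x)-Y_t(x')$. By (3),
$$\mathbb E(\ell_\sigma+\ell_{\sigma'})(Y_t)\le-\frac1C\int_0^t\mathbb E|\Xi_s|\,ds .$$
The Brownian part of $\Xi$ has positive variance, and its drift is bounded in $L^1$ by (5). Thus
$$\mathbb E|\Xi_s|+\mathbb E|\Xi_{s+h}|\ge\mathbb E|\Xi_{s+h}-\Xi_s|\ge\sqrt h/C-Ch .$$
For a small fixed $h$, the right-hand side is a positive constant. So the integral grows at least linearly in $t$, and $2\Lambda(0,1)<0$. ∎

## 5 Limit Laws at Criticality

We first study blocks of order $1/\lambda$ steps, which determine the limit when there is a noisy tie. With a unique critical strategy, the noise has no net effect on this scale, by Lemma 6(c). We then need blocks of order $1/\lambda^2$ steps. Finally, we apply both estimates to decreasing learning rates.

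We write $\mathcal B'\to\mathcal B$ for a sequence of BMDPs that differ from $\mathcal B$ only in their offspring distributions. These distributions converge to those of $\mathcal B$ and are supported on a fixed finite set of lists. The mean matrix of $\mathcal B'$ is $B'$. Q-learning runs on $\mathcal B'$, while $u$, $y$, $s_x$, $l_\sigma$ and $\Lambda$ always refer to $\mathcal B$.

### 5.1 The window of width $\sqrt\lambda$

**Lemma 7.** *Let $\mathcal B'\to\mathcal B$ and $R\to\infty$. Start from $Q_0=Ru$, and use the costs $c'\in\{c,0\}$ and rates $\lambda_1,\dots,\lambda_n$. Suppose that*
$$\sum_i\lambda_i\to T,\qquad\max_i\bigl|R\sqrt{\lambda_i}-r\bigr|\to0,\qquad c'+R(B'-B)y\to f .$$
*Then $\max_i\|Q_i-Ru\|$ is bounded in $L^2$. Moreover,*
$$R\log\frac{\operatorname{hi}Q_n}R\Rightarrow\operatorname{hi}Y_T^{f,r},\qquad R\log\frac{\operatorname{lo}Q_n}R\Rightarrow\operatorname{lo}Y_T^{f,r},$$
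*and both left-hand sides are bounded in $L^2$.*

*Proof.* Put $Y_i=Q_i-Ru$. If $(x,\beta)$ is the $i$-th sample, then
$$
\begin{aligned}
Y_i-Y_{i-1}={}&\lambda_i\bigl(c'(x)+\langle\beta,V(Q_{i-1})-Ry\rangle-Y_{i-1}(x)\bigr)e_x\\
&+\lambda_iR\bigl(\langle\beta,y\rangle-u(x)\bigr)e_x .
\end{aligned}
$$
The first term is $O(\lambda_i(1+\|Y_{i-1}\|))$, because $V$ is Lipschitz. The second is $O(\sqrt{\lambda_i})$ and has mean $\lambda_iDR(B'-B)y=O(\lambda_i)$. The inequalities of Doob and Gronwall give the first claim. In particular, (2) applies at every step with probability tending to $1$.

Since $\max_i\lambda_i\to0$, the martingale parts of the first terms have a sum that tends to $0$ in $L^2$. The second terms are independent, with covariances $\lambda_i(r^2\operatorname{diag}(\nu_xs_x^2)+o(1))$. Let $M_i$ be their centred partial sums. In the time scale $\sum_{j\le i}\lambda_j$, the process $M$ converges in law to $rN$. By (2),
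$$Y_i=\sum_{j\le i}\lambda_j\bigl(Df+G(Y_{j-1})\bigr)+M_i+o(1)$$
in probability, uniformly in $i$. By Gronwall's inequality, the solution of (4) depends continuously on its forcing in the uniform norm. Hence $Y_n\Rightarrow Y_T^{f,r}$.

Finally, $\operatorname{hi}Q_n/R=1+\operatorname{hi}Y_n/R$, and similarly for $\operatorname{lo}$. Both ratios are at least $\prod_i(1-\lambda_i)\to e^{-T}$. Their logarithms are thus at most $C\|Y_n\|/R$ in absolute value, and the remaining claims follow. ∎

**Theorem 8.** *Let $\mathcal B'\to\mathcal B$ and $\lambda\to0$, with $(B'-B)/\sqrt\lambda\to\Delta$.*

*(a) If $\Lambda(\Delta y,1)>0$, then $\lambda$ is eventually unstable for $\mathcal B'$.*

*(b) If $\Lambda(\Delta y,1)<0$, then $\lambda$ is eventually stable, and*
$$\sqrt\lambda\,Z^\lambda\to r^*u\quad\text{in probability},$$
*where $r^*$ is the unique positive solution of $\Lambda(c/r^*+\Delta y,1)=0$.*

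*If $\mathcal B$ has a noisy tie, then (b) applies to $\mathcal B'=\mathcal B$.*

*Proof.* We use blocks of $\lfloor T/\lambda\rfloor$ steps.

(a) Choose $T$ with $\mathbb E\operatorname{lo}Y_T^{\Delta y,1}>0$. Apply Lemma 7 with $c'=0$ and $R=\lambda^{-1/2}$. The $L^2$ bound gives convergence of means, so eventually $\mathbb E\log\operatorname{lo}F^0(u)>0$. Lemma 3(c) applies.

(b) The solution $r^*$ exists and is unique by Lemma 6(b). Let $R=r/\sqrt\lambda$ and $f=c+r\Delta y$, so that $\Lambda(f,r)=r\Lambda(c/r+\Delta y,1)$.

If $r>r^*$, this is negative, and we choose $T$ with $\mathbb E\operatorname{hi}Y_T^{f,r}<0$. By Lemma 7, $R\xi^+$ has bounded variance and its mean has a negative limit. Lemma 3(a) gives stability and
$$\mathbb E\log^+\bigl(\sqrt\lambda\operatorname{hi}Z^\lambda/r\bigr)=O(\sqrt\lambda).$$
If $r<r^*$, we choose $T$ with $\mathbb E\operatorname{lo}Y_T^{f,r}>0$. Lemma 3(b) then gives
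$$\mathbb E\log^+\bigl(r/(\sqrt\lambda\operatorname{lo}Z^\lambda)\bigr)=O(\sqrt\lambda).$$
Letting $r$ approach $r^*$ from both sides proves (b). The last claim is Lemma 6(d). ∎

### 5.2 The window of width $\lambda$

Suppose that $\sigma$ is the only critical strategy. We write $l=l_\sigma$ and $\ell=\ell_\sigma$, and put
$$\bar c=l\cdot c_\sigma,\qquad\bar s^2=\sum_q\frac{l(q)^2\,s_{q,\sigma(q)}^2}{\nu_{q,\sigma(q)}} .$$
We first show that the table stays close to the ray through $u$, where it follows a scalar recursion.

**Lemma 9.** *Let $\mathcal B'\to\mathcal B$ and $\lambda\to0$, with $B'-B=O(\lambda)$. Start from $Q_0=R_0u$, where $\liminf R_0\sqrt\lambda>0$. Run $n=O(\lambda^{-2})$ steps with the costs $c'\in\{c,0\}$ and rates $\lambda_i\in[\lambda/2,\lambda]$. Let $\chi_i=c'(x_i)\ell(e_{x_i})$, where $x_i$ is the $i$-th sampled pair. Then there is an adapted sequence*
$$R_i=(1+\eta_i)R_{i-1}+\lambda_i\chi_i$$
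*with the following properties.*

*(a) We have $|\eta_i|\le C\lambda$. Conditionally on the past, and with uniform error terms,*
$$\mathbb E\eta_i=\lambda_i\,l\cdot(B'-B)_\sigma(y+o(1)),\qquad\mathbb E\eta_i^2=\lambda_i^2(\bar s^2+o(1)).$$

*(b) For every $k$, we have $\max_{i\le n}\|Q_i/R_i-u\|\le\lambda^{1/4}$ with probability $1-O(\lambda^k)$.*

*Proof.* Let $\tau$ be the first $i$ with $\ell(Q_i)<\lambda^{-1/3}$ or $\operatorname{sp}Q_i>\lambda^{1/4}\ell(Q_i)$. Put $U_i=Q_i/\ell(Q_i)$ for $i<\tau$, and $U_i=u$ afterwards. Define
$$\eta_i=\lambda_i\,\ell(e_{x_i})\bigl(\langle\beta_i,V(U_{i-1})\rangle-U_{i-1}(x_i)\bigr),$$
where $(x_i,\beta_i)$ is the $i$-th sample. Then $R_i=\ell(Q_i)$ for $i\le\tau$.

We always have $\|U_i-u\|\le\lambda^{1/4}$, so $V(U_i)=(U_i)_\sigma$ by (2). Together with $lB_\sigma=l$, this proves (a). For (b), it remains to show that $\mathbb P(\tau\le n)=O(\lambda^k)$.

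Put $\Pi_i=\prod_{j\le i}(1+\eta_j)$, so that $R_i\ge R_0\Pi_i$. The increments of $\log\Pi_i$ are $O(\lambda)$, and their conditional means are $O(\lambda^2)$. By Azuma's inequality,
$$\mathbb P\Bigl(\min_{i\le n}R_i<\lambda^{-1/3}\Bigr)\le C\exp\bigl(-(\log\lambda)^2/C\bigr).$$

To control the span, divide the steps into $O(1/\lambda)$ epochs in which the rates sum to $1+O(\lambda)$. The last epoch may be shorter. Consider an epoch starting at $i<\tau$, and divide the table by $R_i$. The rescaled table stays bounded during the epoch, and the rescaled costs are $O(\lambda^{1/3})$.

By Azuma's inequality, the martingale part of the rescaled table stays below $\lambda^{1/3}$, except with conditional probability $C\exp(-\lambda^{-1/3}/C)$. Outside this event, Gronwall's inequality keeps the rescaled table within $C\lambda^{1/3}$ of the solution of $\dot Q=D(BV(Q)-Q)$ started at $U_i$. By (2) and Lemma 5, that solution is $\Phi_t(U_i)$. By (3), $\ell$ equals $1$ along it.

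Let $d$ be the ratio $\operatorname{sp}/\ell$ at the start of the epoch. By Lemma 5, this ratio is at most $d+C\lambda^{1/3}$ during the epoch, and at most $\gamma d+C\lambda^{1/3}$ at the end of a full epoch. It starts at $0$, so it remains $O(\lambda^{1/3})=o(\lambda^{1/4})$. A union bound over the epochs completes the proof. ∎

**Theorem 10.** *Suppose that $\sigma$ is the only critical strategy and $\bar s>0$. Let $\mathcal B'\to\mathcal B$ and $\lambda\to0$, with $(B'-B)/\lambda\to\Delta$. Put $b=l\cdot\Delta_\sigma y$.*

*(a) If $b>\bar s^2/2$, then $\lambda$ is eventually unstable for $\mathcal B'$.*

*(b) If $b<\bar s^2/2$, then $\lambda$ is eventually stable, and*
$$\lambda Z^\lambda\Rightarrow\frac{2\bar c}{\bar s^2\,\Gamma_{1-2b/\bar s^2}}\;u .$$

*In particular, for $\mathcal B'=\mathcal B$ and $z>0$, we have $\mathbb P(\lambda Z^\lambda(x)\le z)\to\exp\bigl(-2\bar c\,u(x)/(\bar s^2z)\bigr)$.*

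*Proof.* Apply Lemma 9 with $c'=c$, $n=\lfloor T/\lambda^2\rfloor$ and $R_0=z/\lambda$. Since $\log(1+\eta_i)=\eta_i-\eta_i^2/2+O(\lambda^3)$, the functional central limit theorem gives
$$\log\Pi_{\lfloor t/\lambda^2\rfloor}\Rightarrow S_t:=\bar sW_t+(b-\bar s^2/2)t$$
as processes. The $\chi_i$ are i.i.d., bounded and non-negative, with mean $\bar c$. So $\lambda^2\sum_{i\le t/\lambda^2}\chi_i\to\bar ct$ in probability, uniformly on $[0,T]$. Solving the scalar recursion, we obtain
$$\lambda R_n=\Pi_n\Bigl(z+\sum_{i\le n}\frac{\lambda^2\chi_i}{\Pi_i}\Bigr)\Rightarrow I_T(z):=ze^{S_T}+\bar c\int_0^Te^{S_T-S_t}dt .$$

The same formula gives $|\log(\lambda R_n)|\le C+2\max_i|\log\Pi_i|$, which is bounded in $L^2$ by Doob's inequality. On the event in Lemma 9(b), both $\log(\lambda\operatorname{hi}Q_n)$ and $\log(\lambda\operatorname{lo}Q_n)$ differ from $\log(\lambda R_n)$ by $o(1)$. They are always $O(1/\lambda)$, so the complementary event is negligible in $L^2$. In the notation of Lemma 3, we have shown that
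$$\xi^\pm\Rightarrow\log\bigl(I_T(z)/z\bigr),\qquad\text{with }\xi^\pm\text{ bounded in }L^2. \tag{6}$$

With $c'=0$, the same argument gives the limit $S_T$. Its mean is positive when $b>\bar s^2/2$, so Lemma 3(c) proves (a).

Now let $b<\bar s^2/2$. The mean of $\log(I_1(z)/z)$ is negative for large $z$ and positive for small $z$. By (6) and Lemma 3, $\lambda$ is eventually stable, and the logarithms of $\lambda\operatorname{hi}Z^\lambda$ and $\lambda\operatorname{lo}Z^\lambda$ are tight.

Given $\delta'>0$, choose $0<z<z'$ such that eventually $zu\le\lambda Z^\lambda\le z'u$ with probability at least $1-\delta'$. For any $T$, we can write $Z^\lambda=F(\tilde Z)$, where $F$ is a block of $\lfloor T/\lambda^2\rfloor$ samples and $\tilde Z$ is a copy of $Z^\lambda$. With probability at least $1-\delta'$,
$$\lambda\operatorname{lo}F(zu/\lambda)\le\lambda\operatorname{lo}Z^\lambda\le\lambda\operatorname{hi}Z^\lambda\le\lambda\operatorname{hi}F(z'u/\lambda).$$
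The outer terms converge in law to $I_T(z)$ and $I_T(z')$. By time reversal, both of these converge in law to $\bar c\int_0^\infty e^{S_t}dt$ as $T\to\infty$.

Letting $\delta'\to0$, we see that $\lambda\operatorname{lo}Z^\lambda$ and $\lambda\operatorname{hi}Z^\lambda$ both have this limit law. Since they are ordered, their difference tends to $0$ in probability. Dufresne's identity proves (b). ∎

The two windows determine the stability threshold just beyond criticality.

**Corollary 11.** *Let $\mathcal B^\varepsilon\to\mathcal B$ as $\varepsilon\downarrow0$, with mean matrices $B+\varepsilon\Delta+o(\varepsilon)$, where $\Delta y$ is positive on critical pairs.*

*(a) If $\sigma$ is the only critical strategy and $\bar s>0$, then*
$$\lambda_c(\mathcal B^\varepsilon)\sim\frac{2\,l\cdot\Delta_\sigma y}{\bar s^2}\,\varepsilon .$$

*(b) If there is a noisy tie, then $\lambda_c(\mathcal B^\varepsilon)\sim(\varepsilon/\theta_c)^2$, where $\theta_c$ is the unique positive solution of $\Lambda(\theta_c\Delta y,1)=0$.*

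*In both cases every learning rate is stable for $\mathcal B$ itself, although its optimal cost is infinite.*

*Proof.* The solution $\theta_c$ exists and is unique by Lemma 6(b,d). For each $\theta>0$, apply Theorem 10 with $\lambda=\varepsilon/\theta$ in case (a), and Theorem 8 with $\lambda=(\varepsilon/\theta)^2$ in case (b). The limiting perturbation is $\theta\Delta$. The rate is eventually stable or unstable according as $\theta$ is below or above $\bar s^2/(2\,l\cdot\Delta_\sigma y)$, respectively $\theta_c$. Theorem 4 gives the asymptotics. The last claim follows in the same way with $\mathcal B'=\mathcal B$. ∎

### 5.3 Rate of divergence

We now return to decreasing learning rates, as in [6], and run Q-learning on $\mathcal B$ itself. Let $\lambda_n=\alpha n^{-\omega}$ with $0<\alpha<1$ and $\frac12<\omega\le1$, and put $t_n=\sum_{i\le n}\lambda_i$.

**Theorem 12.** *For every $Q_0\ge0$, the following hold almost surely.*

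*(a) If there is a unique critical strategy, then $Q_n/t_n\to\bar c\,u$.*

*(b) If there is a noisy tie, then $Q_n/m_n\to\theta^*u$, where $\theta^*$ is the unique positive solution of $\Lambda(c/\theta^*,r_0)=d_0$, and*
$$(m_n,r_0,d_0)=\begin{cases}(t_n,\ 0,\ 1)&\text{if }\omega>2/3,\\(t_n,\ 3\alpha^{3/2},\ 1)&\text{if }\omega=2/3,\\(\lambda_n^{-1/2},\ 1,\ 0)&\text{if }\omega<2/3.\end{cases}$$

*Proof.* We prove the upper bounds. The lower bounds follow in the same way from the second line of (1), since $Q_n$ is eventually positive.

For times $n_j$ and levels $K_j$, let $F_j$ be the block leading from time $n_j$ to time $n_{j+1}$. Put
$$L_j=\log\frac{\operatorname{hi}Q_{n_j}}{K_j},\qquad\xi_j=\log\frac{\operatorname{hi}F_j(K_ju)}{K_{j+1}} .$$
By (1), for $J>j_0$,
$$L_J\le\max\Bigl\{\max\{L_{j_0},0\}+\sum_{j_0\le j<J}\xi_j,\ \max_{j_0<i<J}\sum_{i\le j<J}\xi_j\Bigr\}. \tag{7}$$

(b) The solution $\theta^*$ exists and is unique by Lemma 6. Fix $\theta>\theta^*$. Then $\Lambda(c,\theta r_0)<\theta d_0$, so we can choose $T$ with $\mathbb E\operatorname{hi}Y_T^{c,\theta r_0}<\theta d_0T$. Let $n_j$ be the first $n$ with $t_n\ge jT$, and let $K_j=\theta m_{n_j}$.

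Direct calculation gives $K_j\sqrt{\lambda_i}\to\theta r_0$ uniformly over the $j$-th block, and $K_{j+1}-K_j\to\theta d_0T$. The level $K_j$ has order $j^{\min\{1,\,\omega/(2-2\omega)\}}$, so $\sum K_j^{-1}=\infty$ and $\sum K_j^{-2}<\infty$.

By Lemma 7, the independent variables $K_j\xi_j$ are bounded in $L^2$, and their means have a negative limit. Hence $\sum(\xi_j-\mathbb E\xi_j)$ converges almost surely, while $\sum\mathbb E\xi_j=-\infty$. The first term in (7) tends to $-\infty$. The second has an upper bound, uniform in $J$, that tends to $0$ as $j_0\to\infty$. So $\limsup L_j\le0$.

By Lemma 7 and $\sum K_j^{-2}<\infty$, the run started from $K_ju$ almost surely stays within $o(K_j)$ of its starting point during block $j$. Applying (1) inside the blocks gives $\limsup\operatorname{hi}Q_n/m_n\le\theta$.

(a) For $\omega>2/3$, the preceding argument does not use the tie, and $\theta^*=\Lambda(c,0)=\bar c$. For $\omega\le2/3$, fix $\theta>\bar c$, and let $n_j=2^j$ and $K_j=\theta t_{n_j}$. Lemma 9 applies to block $j$ with $\lambda=\lambda_{n_j}$ and $R_0=K_j$.

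Here $B'=B$, so $\Pi_i$ is a martingale. The squared rates in the block sum to $O(2^{j(1-2\omega)})$, which is summable in $j$. Doob's inequality and the Borel–Cantelli lemma show that, almost surely, $\Pi_i\to1$ and the partial sums of $\lambda_i(\chi_i-\bar c)$ tend to $0$, uniformly over the block.

With Lemma 9(b), the run started from $K_ju$ therefore equals
$$\bigl(\theta t_{n_j}+\bar c\,(t_n-t_{n_j})\bigr)(u+o(1))$$
at each time $n$ of the block. Since $t_{n_{j+1}}/t_{n_j}\to2^{1-\omega}>1$, the variables $\xi_j$ converge to a negative constant. By (7), $L_j\le0$ eventually, and so $\limsup\operatorname{hi}Q_n/t_n\le\theta$. ∎

## 6 Examples

The function $\Lambda$ is explicit for a single type with $k$ critical actions that are sampled uniformly. Take $y=1$, and consider the independent Ornstein–Uhlenbeck processes
$$dO_t(a)=\frac{f(a)-O_t(a)}k\,dt+\frac{rs_a}{\sqrt k}\,dW_t(a),\qquad O_0=0 .$$
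Then $Y_t(a)=O_t(a)+\frac1k\int_0^t\min_{a'}O_s(a')\,ds$ solves (4). Hence, for independent standard normal variables $\zeta_a$,
$$\Lambda(f,r)=\frac1k\,\mathbb E\min_a\Bigl(f(a)+\frac{rs_a}{\sqrt2}\,\zeta_a\Bigr).$$

For the task $H$ from the introduction, every action has $s_a=1$ at $\varepsilon=0$, and the mean number of children is $1+\varepsilon$. With one server, Theorem 10 and Corollary 11 give
$$\lambda Z^\lambda\Rightarrow\frac{2c}E\quad\text{at }\varepsilon=0,\qquad\lambda_c\sim2\varepsilon .$$
With $k\ge2$ servers, let $\mu_k=\mathbb E\max_{a\le k}\zeta_a$. Theorem 8 and Corollary 11 give
$$\sqrt\lambda\,Z^\lambda(a)\to\frac{\sqrt2\,c}{\mu_k}\quad\text{at }\varepsilon=0,\qquad\lambda_c\sim\frac{2\varepsilon^2}{\mu_k^2} .$$
Since $\mu_2=1/\sqrt\pi$, the values for two servers are $c\sqrt{2\pi}$ and $2\pi\varepsilon^2$.

## 7 Conclusion

With a constant learning rate, a Q-table that settles to a finite law does not certify a finite optimal cost. Near an irreducible critical BMDP, we have determined how far beyond criticality this effect reaches and which values the learner reports. Both answers depend on whether critical actions are tied, so even duplicating an action can change their order of magnitude.

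Our scaling limits assume irreducibility and independent sampling with fixed probabilities. We leave open reducible BMDPs, exploration that depends on the current table, and the exact scale at criticality when all tied pairs have $s_x=0$.
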